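# On the Delay of the Relaxation Term in the Generalized Asynchronous Multisplitting Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bai's generalized asynchronous multisplitting iteration, the relaxation term has a delay of its own. We study how its maximal age $d$ limits convergence when the relaxation parameter $\omega$ is scalar, delays and idle periods are bounded, and each operator is evaluated at one whole earlier iterate. For linear systems with a symmetric convergent iteration matrix, every sufficiently small $\omega$ gives convergence if $d\le1$. This fails for $d=2$, even if nothing else is delayed. If the two delays coincide, age two makes a system of order three diverge for every $\omega\in(0,1)$. For nonstationary operators contracting towards the solution in an $\ell^q$-norm, $1<q<\infty$, with all processors active at every step and $\omega\in(0,2)\setminus\{1\}$, we find the exact dimension-independent convergence condition and, under it, the exact worst-case convergence factor.

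*Key words:* Asynchronous multisplitting iteration, Relaxed method, Bounded delay, Positive definite system, Convergence theory.

## 1. Introduction

Asynchronous multisplitting methods go back to Bru, Elsner and Neumann [5]. Su [13] allowed weights whose sum differs from the identity, which amounts to relaxation with the current iterate. Bai [1] then let the relaxation term be outdated too, independently of the argument of the operator. For operators contracting by a factor $\beta$ in a weighted maximum norm, his condition $\omega<2/(1+\beta)$ is insensitive to this second delay. Maximum norms also underlie the Chazan–Miranker theorem [6] and the analysis of Richardson iterations in [7].

Many positive definite systems lie outside that theory, and for them the standard remedy for bounded delays is damping. The damping theorems of Bertsekas and Tsitsiklis [3, Section 7.5] and of Hannah and Yin [9] add the correction to the *current* iterate. The sufficient conditions of Bernstein and Dall'Anese [2] for Euclidean contractions also keep each processor's own variable current. Wu et al. [14] permit an outdated own variable, but choose the updated block at random, independently of the delays.

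In this paper we ask how old the relaxation term may be when the schedule is arbitrary. For symmetric convergent iteration matrices, with operators evaluated at whole earlier iterates, we prove that strong damping always restores convergence if and only if this age is at most one. The answer does not depend on the bounds for the other delays and the idle periods. When no processor is idle, we also obtain the sharp $\ell^q$ counterpart of Bai's condition for nonstationary operators. For $q=2$ it reads
$$b^2+\sqrt{d+1}\,|1-\omega|\,b+|1-\omega|<1,\qquad b=\omega\beta\sqrt{\sigma+1},$$
where $\sigma$ bounds the age of the operator's argument. Estimating the two delays separately, as in the input–output method for delay systems [8, 10], gives $b+\sqrt{d+1}\,|1-\omega|<1$, which is void once $|1-\omega|\ge(d+1)^{-1/2}$. The use of time shifts and time-varying operators to show that a gain condition is necessary comes from robust control; see [12].

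## 2. Description of the Method

Let $W_1,\dots,W_\alpha$ be nonnegative diagonal $n\times n$ matrices with sum $I$, and let the mappings $T_{p,i}:R^n\to R^n$ have a common fixed point $x^*$. With the weights $E_i=\omega W_i$, $\omega>0$, the method of [1] takes the following form.

**GAMI-method.** *Choose $x^0\in R^n$ and, for $p=0,1,2,\dots$, compute*
$$x^{p+1}=\sum_{i\in J(p)}W_i\Big[\omega T_{p,i}\big(x^{s^{(i)}(p)}\big)+(1-\omega)x^{t^{(i)}(p)}\Big]+\sum_{i\notin J(p)}W_ix^p. \tag{2.1}$$

Here $J(p)\subseteq\{1,\dots,\alpha\}$ is nonempty, and the $j$-th component of $x^{t^{(i)}(p)}$ is taken from the iterate with index $t_j^{(i)}(p)$. For nonnegative integers $\nu,\sigma,d$, we speak of a *$(\nu,\sigma,d)$-schedule* if

(a) every $i$ belongs to at least one of any $\nu+1$ consecutive sets $J(p)$;

(b) $s^{(i)}(p)$ is a single index, with $\max\{0,p-\sigma\}\le s^{(i)}(p)\le p$;

(c) $\max\{0,p-d\}\le t_j^{(i)}(p)\le p$.

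Su's method has $d=0$. The variant singled out as new in [1] has $t_j^{(i)}(p)=s^{(i)}(p)$, which we abbreviate to $t=s$. We write $e^p=x^p-x^*$. By *point weights* we mean that $\alpha=n$ and $W_i$ projects onto the $i$-th coordinate.

The *symmetric case* is
$$T_{p,i}(x)=x^*+H(x-x^*),\qquad H=H^T,\qquad \|H\|_2<1. \tag{2.2}$$
Then $A=I-H$ is positive definite. If $H$ has zero diagonal, it is the Jacobi matrix of $A$.

## 3. Preliminary Knowledge

Let $1<q<\infty$ and $r=|1-\omega|\in(0,1)$. For $\lambda>0$ and $0<L<1$, put
$$a=r\lambda^{-(d+1)},\qquad h=r\Big(\sum_{k=1}^d\lambda^{-qk}\Big)^{1/q},\qquad \Phi(L)=L\big(1-L^{1/(q-1)}\big)^{1-q}.$$
The function $\Phi$ is increasing. Convexity of the $q$-th power, with weights $L^{1/(q-1)}$ and $1-L^{1/(q-1)}$, gives
$$L(y+w)^q\le y^q+\Phi(L)w^q,\qquad y,w\ge0. \tag{3.1}$$

**Lemma 3.1.** *Let $0<\lambda\le1$ and $a<1$, and let $\mu\in(0,1)$ satisfy*
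$$\mu+h^q\Phi(\mu)\le(1-a)^q. \tag{3.2}$$
*Suppose that nonnegative sequences obey $u(p)\le y(p)+r\,u(\pi(p))$ for $p\ge1$, where $\max\{0,p-d-1\}\le\pi(p)<p$. Then, for every $N$,*
$$\mu\sum_{p=0}^N\lambda^{-qp}u(p)^q\le u(0)^q+\sum_{p=1}^N\lambda^{-qp}y(p)^q .$$

*Proof.* Set $z=\lambda^{-q}\ge1$, $L=(1-a)^{q-1}$ and $\ell=L-\mu>0$. Define $c,\theta>0$ by $c=r^q\Phi(\mu)$ and $c+\theta\ell=r^q\Phi(L)$. Since $L-a^q\Phi(L)=(1-a)^q$, condition (3.2) says that
$$\ell\ge c\sum_{k=1}^{d+1}z^k+\theta z^{d+1}\ell .$$
In particular, $\theta\le\theta z^{d+1}<1$. For $p=N,N-1,\dots,0$, define
$$\ell_p=\sum_{p'\le N,\ \pi(p')=p}z^{p'-p}(c+\theta\ell_{p'}).$$
Unfolding this recursion shows that $\ell_p$ is the sum of $cz^{p'-p}\theta^{g-1}$ over those $p'\le N$ for which $\pi^g(p')=p$ with some $g\ge1$. This $g$ is unique and is at least $\lceil(p'-p)/(d+1)\rceil$. Hence
$$0\le\ell_p\le\frac{c\sum_{k=1}^{d+1}z^k}{1-\theta z^{d+1}}\le\ell .$$
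Combining (3.1) for $\mu$ and for $L$, with weights $1-\ell_p/\ell$ and $\ell_p/\ell$, we get
$$(\mu+\ell_p)u(p)^q\le y(p)^q+(c+\theta\ell_p)u(\pi(p))^q .$$
Multiply by $z^p$ and sum over $1\le p\le N$. The last terms add up to $\sum_{p=0}^Nz^p\ell_pu(p)^q$. After cancellation, the assertion follows from $\mu+\ell_0\le L<1$. ∎

The method starts from one vector, whereas a delayed recursion has a whole history as its state. The next lemma closes this gap.

**Lemma 3.2.** *Assume (2.2), point weights, $\nu=0$, $d\ge1$ and $\omega\ne1$, and let $G=I-\omega A$ be nonsingular. Consider either the class of $(0,0,d)$-schedules or the class of $(0,d,d)$-schedules with $t=s$. Suppose that some delays of the class for $p\ge d+2$ give an unbounded solution from some freely prescribed history $(e^2,\dots,e^{d+2})$. Then some $x^0$ and some schedule of that class give unbounded iterates.*

*Proof.* By linearity, it suffices to show that the histories of actual runs span $R^{n(d+1)}$. Fix $j$ and $1\le p\le d+1$. Compare the run without delays with the run in which processor $j$, at step $p$ only, uses the index $p-1$. They agree up to $e^p$, and their vectors $e^{p+1}$ differ only in component $j$. Depending on the class, the difference there is
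$$(1-\omega)(e^p-e^{p-1})_j\qquad\text{or}\qquad\big(G(e^p-e^{p-1})\big)_j .$$
As $e^p-e^{p-1}=-\omega AG^{p-1}e^0$, this is nonzero for suitable $e^0$. The resulting $n(d+1)$ differences of histories form a triangular basis. ∎

**Lemma 3.3** (see [4, Theorem 3.3]). *Let $X,Y$ be real matrices of equal size and $\beta\ge0$. If $X^TY$ is symmetric and $\beta^2X^TX-Y^TY$ is positive semidefinite, then $Y=HX$ for some symmetric $H$ with $\|H\|_2\le\beta$.*

Fix $d\ge1$, a period $P$ and a number $\gamma>0$. Consider maps $\pi:Z\to Z$ with
$$\pi(p+P)=\pi(p)+P,\qquad 1\le p-\pi(p)\le d+1 .$$
We call a pair $(\varphi,\eta)$ of real $P$-periodic sequences *admissible* if, for some such map, $\varphi\circ\pi=\varphi$ and every cycle $C$ of $\pi$ modulo $P$ satisfies
$$\sum_{p\in C}\eta(p-1)=\sum_{p\in C}\big[1+\gamma(p-\pi(p))\big]\varphi(p). \tag{3.3}$$
Shifts and scalar multiples of admissible pairs are admissible. We use the transform $\hat\varphi(\theta)=\sum_{p=0}^{P-1}\varphi(p)\exp(-\mathrm ip\theta)$ at the $P$ frequencies $\theta$ with $\exp(\mathrm iP\theta)=1$.

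**Lemma 3.4.** *Let $(\varphi_l,\eta_l)$, $1\le l\le K$, be admissible pairs, not all $\varphi_l$ being zero. Suppose that $0\le\beta<1$ and that, at every frequency,*
$$\sum_l\overline{\hat\varphi_l}\,\hat\eta_l\ \text{ is real},\qquad \sum_l|\hat\eta_l|^2\le\beta^2\sum_l|\hat\varphi_l|^2. \tag{3.4}$$
*Then there is a symmetric $H$ of order $2PK$, with zero diagonal and $\|H\|_2\le\beta$, having the following property. For every sufficiently small $\omega>0$, the method with point weights is unbounded for some $x^0$ and some $(0,0,d)$-schedule.*

*Proof.* Let $X$ and $Y$ have the entries $\varphi_l(p+m)$ and $\eta_l(p+m)$ in row $(l,m)$ and column $p$, where $m$ and $p$ run modulo $P$. The matrices $X^TX$, $Y^TY$ and $X^TY$ are real circulants, and their eigenvalues are the three sums in (3.4). A real circulant with real eigenvalues is symmetric. So Lemma 3.3 gives a symmetric $H_0$ with $H_0X=Y$ and $\|H_0\|_2\le\beta$. Put
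$$H=\begin{pmatrix}0&H_0\\H_0&0\end{pmatrix}$$
and stack two copies of $X$, and likewise of $Y$. The columns give periodic vectors with $H\varphi(p)=\eta(p)$. Each component pair $(\varphi_j,\eta_j)$ is admissible, with a map $\pi_j$.

Consider the recursion
$$e_j^p=(1-\omega)e_j^{\pi_j(p)}+\omega(He^{p-1})_j,\qquad p\ge d+3. \tag{3.5}$$
The equation
$$\chi_j(p)-\chi_j(\pi_j(p))=\eta_j(p-1)-\big[1+\gamma(p-\pi_j(p))\big]\varphi_j(p)$$
has a periodic solution. Indeed, (3.3) makes it solvable on each cycle, and it then defines $\chi_j$ off the cycles. Expansion in $\omega$ shows that
$$u^p=\exp(\gamma\omega p)\big(\varphi(p)+\omega\chi(p)\big)$$
satisfies (3.5) up to $O(\omega^2)$ on any fixed range of $p$.

Let $R(\omega)=R_0+\omega R_1+\cdots$ be the polynomial matrix that advances the history $(e^2,\dots,e^{d+2})$ of (3.5) by $P$ steps. Write $v=(u^2,\dots,u^{d+2})=v_0+\omega v_1+O(\omega^2)$. Here $v_0\ne0$, because all later values of $\varphi$ are copies of entries of $v_0$. From $R(\omega)v=\exp(\gamma\omega P)v+O(\omega^2)$ we obtain
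$$R_0v_0=v_0,\qquad R_1v_0+R_0v_1=\gamma Pv_0+v_1 .$$
The matrix $R_0$ is row-stochastic, so its eigenvalue $1$ is semisimple. If $\Pi$ is the eigenprojection, then $\Pi R_1\Pi v_0=\gamma Pv_0$.

A semisimple eigenvalue splits, to first order, according to the eigenvalues of $\Pi R_1\Pi$ on the range of $\Pi$ [11, Chapter II, Theorem 5.4]. Thus $R(\omega)$ has an eigenvalue $1+\gamma P\omega+o(\omega)$, and (3.5) has an unbounded solution for small $\omega>0$. Lemma 3.2 completes the proof. ∎

## 4. Convergence Theory for Contractive Operator Classes

Throughout this section $1<q<\infty$, $\omega\in(0,2)\setminus\{1\}$, $\beta>0$ and $\nu=0$. We consider operators satisfying
$$\sum_{i=1}^\alpha\big\|W_i^{1/q}(T_{p,i}(z)-x^*)\big\|_q^q\le\beta^q\|z-x^*\|_q^q\qquad\text{for all }z,\ p. \tag{4.1}$$
If $T_{p,i}=T_p$ for all $i$, this means $\|T_p(z)-x^*\|_q\le\beta\|z-x^*\|_q$, whatever the weights. With $a,h,\Phi$ as in Section 3, define
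$$b=\omega\beta\Big(\sum_{k=1}^{\sigma+1}\lambda^{-qk}\Big)^{1/q},\qquad \Psi(\lambda)=a+\big(b^q+h^q\Phi(b^q)\big)^{1/q}.$$
On the half-line where $b<1$, the function $\Psi$ is continuous and decreases strictly to $0$. It exceeds $1$ near the left end, since $\Psi\ge a+b$. Hence $\Psi(\lambda)=1$ has a unique root $\lambda_*$.

**Theorem 4.1.** *Assume (4.1) and $\lambda_*<1$. Then, for every $x^0$ and every $(0,\sigma,d)$-schedule,*
$$\limsup_{p\to\infty}\|x^p-x^*\|_q^{1/p}\le\lambda_* .$$

*Proof.* Take $\lambda\in(\lambda_*,1)$. Since $\Psi(\lambda)<1$, we have $a<1$, and some $\mu\in(b^q,1)$ satisfies (3.2). Put
$$y^{p+1}=\omega\sum_iW_i\big(T_{p,i}(x^{s^{(i)}(p)})-x^*\big).$$
Apply Jensen's inequality in each component, group the processors by the value of $s^{(i)}(p)$, and use (4.1) for each group. This gives
$$\|y^{p+1}\|_q^q\le(\omega\beta)^q\sum_{k=0}^{\min\{\sigma,p\}}\|e^{p-k}\|_q^q .$$
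Also $|e_j^{p+1}|\le|y_j^{p+1}|+r\max_{0\le k\le\min\{d,p\}}|e_j^{p-k}|$. So Lemma 3.1 applies to every component. For $S_N=\sum_{p=0}^N\lambda^{-qp}\|e^p\|_q^q$ it yields
$$\mu S_N\le\|e^0\|_q^q+b^qS_N .$$
Thus $S_N$ is bounded and $\|e^p\|_q=O(\lambda^p)$. Now let $\lambda\downarrow\lambda_*$. ∎

**Theorem 4.2.** *Whatever the value of $\lambda_*$, there exist nonoverlapping weights in dimension $(\sigma+1)(d+1)+1$, continuous operators satisfying (4.1), an $x^0$ and a $(0,\sigma,d)$-schedule such that $\|x^p-x^*\|_q\ge c\lambda_*^p$ for all $p$ and some $c>0$. If $\sigma=0$, the operators can be taken linear.*

*Proof.* Let $\lambda=\lambda_*$ and $\gamma=b^{q/(q-1)}$. Define positive sequences of period $d+1$ by
$$U(0)=1,\quad Y(0)=1-a,\qquad U(l)=\frac{r\lambda^{-l}}{1-\gamma},\quad Y(l)=\gamma U(l)\quad(1\le l\le d).$$
Then $U(l)=Y(l)+r\lambda^{-l}$ for $1\le l\le d+1$. With norms taken over one period,
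$$\|Y\|_q^q-b^q\|U\|_q^q=(1-a)^q-b^q-h^q\Phi(b^q)=0. \tag{4.2}$$

Processor $k$, $0\le k\le\sigma$, owns the coordinates $(k,m)$, $0\le m\le d$. Processor $0$ owns one further coordinate, in which all operators vanish and $t=p$. Take $x^*=0$ and $x^0=(1,\dots,1)^T$. The further coordinate of $x^p$ is $(1-\omega)^p$, so the iterates are pairwise distinct.

For $p<p_0=\max\{\sigma,d\}$, use zero operators and no delays. For $p\ge p_0$, put $s^{(k)}(p)=p-k$. In coordinate $(k,m)$, let $t$ be the largest index not exceeding $p$ with $t+m\equiv0\pmod{d+1}$. Define recursively, for all $i$,
$$T_{p,i}(z)=\beta\|z\|_q\sum_{k=0}^\sigma\chi_{p,k}(z)\,v^{p,k}.$$
The functions $\chi_{p,0},\dots,\chi_{p,\sigma}$ are continuous, take values in $[0,1]$, have disjoint supports, and satisfy $\chi_{p,k}(x^{p-k})=1$. The unit vector $v^{p,k}$ is supported on the coordinates $(k,m)$. Its entry there has modulus $Y(p+1+m)/\|Y\|_q$ and the sign of $(1-\omega)x^t_{k,m}$. If $\sigma=0$, replace $\|z\|_q\chi_{p,0}(z)$ by a linear functional of norm one with value $\|x^p\|_q$ at $x^p$.

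In either case (4.1) holds, and
$$|x^{p+1}_{k,m}|=\omega\beta\|x^{p-k}\|_q\frac{Y(p+1+m)}{\|Y\|_q}+r|x^t_{k,m}|. \tag{4.3}$$
Let $X^p_{k,m}=\lambda^{p-k}U(p+m)$, with further coordinate zero. By (4.2), $\omega\beta\|X^p\|_q=\lambda^{p+1}\|Y\|_q$. Hence $X^p$ also solves (4.3). For small $c_0>0$ we have $|x^p|\ge c_0X^p$ for $p\le p_0$. Since (4.3) is monotone, this holds for all $p$. ∎

**Corollary 4.1.** *Put $r=|1-\omega|$ and $b=\omega\beta(\sigma+1)^{1/q}$. The method converges for all dimensions, weights, operators satisfying (4.1), initial vectors and $(0,\sigma,d)$-schedules if and only if*
$$b<1\quad\text{and}\quad r+b\left(1+\frac{d\,r^q}{(1-b^{q/(q-1)})^{q-1}}\right)^{1/q}<1. \tag{4.4}$$
*For $q=2$, this is equivalent to*
$$b^2+\sqrt{d+1}\,rb+r<1. \tag{4.5}$$

*Proof.* Condition (4.4) says that $\lambda_*<1$, so Theorems 4.1 and 4.2 apply. For $q=2$, each of (4.4) and (4.5) implies $1-r-b^2>0$. Their equivalence then follows from
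$$(1-b^2)\big((1-r)^2-b^2\big)-dr^2b^2=(1-r-b^2)^2-(d+1)r^2b^2. \qquad ∎$$

## 5. Convergence Theory for Symmetric Systems

For a fixed symmetric matrix, damping can achieve much more than (4.5) guarantees, provided that the relaxation term is at most one step old.

**Theorem 5.1.** *For all $\nu,\sigma$ there is a constant $c(\nu,\sigma)>0$ with the following property. If (2.2) holds with $\|H\|_2\le\beta<1$ and*
$$0<\omega\le c(\nu,\sigma)(1-\beta)^2,$$
*then $x^p\to x^*$ for all weights, all $x^0$ and all $(\nu,\sigma,1)$-schedules.*

*Proof.* Assume that $\varepsilon=\sqrt\omega/(1-\beta)\le1/(12(\sigma+1))$. Set $e^p=0$ for $p<0$, and write
$$\delta^p=e^p-e^{p-1},\quad \zeta^p=e^p-e^{p-2},\quad z^p=\tfrac12(e^p+e^{p-1}),\quad g^p=Az^p .$$
Since $\|A\|_2\le2$, we have $\|g^p-g^{p-1}\|_2\le\|\zeta^p\|_2$.

Let $M_p=\sum_{i\in J(p)}W_i$. Because $d=1$, there are diagonal matrices $0\le K_p\le(1-\omega)M_p$ such that (2.1) becomes
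$$\delta^{p+1}=-K_p\delta^p-\omega M_pg^p+\omega w^p,\qquad w^p=\sum_{i\in J(p)}W_i\Big[H\big(e^{s^{(i)}(p)}-z^p\big)-\tfrac12\delta^p\Big].$$
The vector $e^{p-k}-z^p$ equals $(-1)^k\delta^p/2$ minus a sum of distinct vectors $\zeta^{p-l}$ with $0\le l<k$. Therefore, componentwise,
$$|w^p|\le\tfrac12|\delta^p|+\tfrac12|H\delta^p|+\sum_{l=0}^{\sigma-1}|H\zeta^{p-l}|. \tag{5.1}$$

We now split $\delta^p$ into a descent step and an oscillating remainder. Define $\Theta_0=0$ and $\Theta_{p+1}=M_p-K_p\Theta_p$, and let all quantities with negative index be zero. By induction,
$$0\le\Theta_p\le I,\qquad \Theta_p+\Theta_{p-1}\ge M_{p-1}. \tag{5.2}$$
The remainder $\eta^p=\delta^p+\omega\Theta_pg^p$ satisfies
$$\eta^p=-K_{p-1}\eta^{p-1}+\omega f^p, \tag{5.3}$$
where $f^0=e^0/\omega$ and $f^p=w^{p-1}+\Theta_p(g^p-g^{p-1})$ for $p\ge1$.

Fix $N$ and measure sequences by $(\sum_{p\le N}\|\cdot\|_2^2)^{1/2}$. Let $F,\Gamma,\Delta,Z,Y$ be the norms of $f^p,g^p,\delta^p,\zeta^p$ and $\eta^p+\eta^{p-1}$, respectively. By (5.3) and $K_p\le(1-\omega)I$, the norm of $\eta^p$ is at most $F$. Moreover, since $(I-K_p)^2\le I-K_p^2$,
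$$\sum_{p\le N}\|(I-K_{p-1})\eta^{p-1}\|_2^2\le\sum_{p\le N}\big(\|\eta^{p-1}\|_2^2-\|\eta^p-\omega f^p\|_2^2\big)\le2\omega F^2 .$$
As $\eta^p+\eta^{p-1}=(I-K_{p-1})\eta^{p-1}+\omega f^p$, we obtain
$$Y\le3\sqrt\omega\,F,\qquad Z\le Y+2\omega\Gamma,\qquad \Delta\le F+\omega\Gamma .$$
On the other hand, (5.1) gives
$$F\le\tfrac{1+\beta}2\Delta+(\sigma+1)Z+\|e^0\|_2/\omega .$$
By the restriction on $\varepsilon$, these inequalities imply $\frac{1-\beta}4F\le(2\sigma+3)\omega\Gamma+\|e^0\|_2/\omega$. Consequently
$$F\le C\varepsilon\sqrt\omega\,\Gamma+O(1),\qquad Y\le C\varepsilon\omega\Gamma+O(1),\qquad Z\le C\omega\Gamma+O(1). \tag{5.4}$$
Here and below $C$ depends only on $\nu,\sigma$, and the constants in $O(\cdot)$ are independent of $N$.

By symmetry, $2(\delta^p,g^p)=(e^p,Ae^p)-(e^{p-1},Ae^{p-1})$. Hence every partial sum of $(\delta^p,g^p)$ is nonnegative. Add the sums up to $N$ and up to $N-1$, and insert $\delta^p=\eta^p-\omega\Theta_pg^p$. This gives
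$$\omega\sum_{p\le N}\big[(g^p,\Theta_pg^p)+(g^{p-1},\Theta_{p-1}g^{p-1})\big]\le\sum_{p\le N}\big[(\eta^p+\eta^{p-1},g^p)-(\eta^{p-1},g^p-g^{p-1})\big]\le Y\Gamma+FZ .$$
For diagonal $0\le B_p\le I$, replacing $g^p$ by $g^{p-l}$ in $\sum_{p\le N}(g^p,B_pg^p)$ changes the sum by at most $2l\Gamma Z$. So (5.2) yields
$$Q:=\sum_{p\le N}(g^p,M_{p-1}g^p)\le\frac{Y\Gamma+FZ}{\omega}+2\Gamma Z .$$
By (a), $\sum_{l=0}^\nu M_{p-1-l}\ge I$ for $p>\nu$. The same replacement therefore gives
$$\Gamma^2\le(\nu+1)(Q+2\nu\Gamma Z)+O(1).$$
Using (5.4) and $\omega\le\varepsilon$, we arrive at $\Gamma^2\le C\varepsilon\Gamma^2+O(\Gamma+1)$. If $C\varepsilon\le1/2$, then $\Gamma$, and with it $\Delta$, is bounded in $N$. Hence $e^p=A^{-1}g^p+\delta^p/2\to0$. ∎

The next two theorems show that age two is too much. We begin with the variant $t=s$.

**Theorem 5.2.** *Let*
$$A=\frac1{12}\begin{pmatrix}5&4&2\\4&5&4\\2&4&5\end{pmatrix},\qquad H=I-A .$$
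*Then $\|H\|_2<1$. For every $\omega\in(0,1)$, the method (2.1)–(2.2) with point weights is unbounded for some $x^0$ and some $(0,2,2)$-schedule with $t=s$.*

*Proof.* The eigenvalues $3$ and $6\pm\sqrt{33}$ of $12A$ lie in $(0,12)$. Thus $\|H\|_2<1$ and $G=I-\omega A$ is nonsingular. The method reads $e_j^{p+1}=(Ge^{s^{(j)}(p)})_j$. Let the ages $p-s^{(j)}(p)$, $j=1,2,3$, be
$$(0,2,2),\quad(2,2,2),\quad(2,1,0)\qquad\text{for } p\equiv0,1,2\pmod 3,\text{ respectively}.$$
With $\tau=\omega/12$, substitution shows that
$$e^{3k-1}=0,\qquad e^{3k}=(y_1^k,y_2^k,0)^T,\qquad e^{3k+1}=(y_1^{k+1},y_2^k,y_3^k)^T$$
is a solution whenever
$$\begin{pmatrix}1&0&0\\4\tau&1&0\\2\tau&0&1\end{pmatrix}(y^{k+1}-y^k)=-\tau\begin{pmatrix}5&4&0\\4&5&4\\2&4&5\end{pmatrix}y^k .$$
Write this as $y^{k+1}=Ry^k$. Then $\det(I-R)=-3\tau^3<0$, so $R$ has a real eigenvalue greater than $1$. Now apply Lemma 3.2. ∎

**Theorem 5.3.** *There is a symmetric $H$ of order $380$, with zero diagonal and $\|H\|_2<1$, such that for every sufficiently small $\omega>0$ the method (2.1)–(2.2) with point weights is unbounded for some $x^0$ and some $(0,0,2)$-schedule.*

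*Proof.* We apply Lemma 3.4 with $d=2$, $P=95$, $K=2$ and $\gamma=\varepsilon^2$, where $\varepsilon>0$ is small. Every cycle $C$ below has $\sum_{p\in C}(p-\pi(p))=P$. The right side of (3.3) is then $|C|+\gamma P$ times the value of the first sequence on $C$. For a periodic $u$, write $V(u)=\sum_p(u(p+1)-u(p))^2$, summed over one period.

*The first pair.* Let $\psi(1),\dots,\psi(95)$ consist of $19$ copies of $(1,1,-1)$ followed by $19$ copies of $(1,-1)$. Put
$$\xi(p-1)=\begin{cases}5+10\gamma,&1\le p\le57,\\-7-15\gamma,&58\le p\le95.\end{cases}$$
Let $\pi(p)$ be the latest earlier index at which $\psi$ has the same value, so that $p-\pi(p)\le3$. The cycles are $\{\psi=1\}$ and $\{\psi=-1\}$, of sizes $57$ and $38$. The sums of $\xi(p-1)$ over them are $57+95\gamma$ and $-(38+95\gamma)$. Hence $(\sqrt\varepsilon\,\psi,\sqrt\varepsilon\,\xi)$ is admissible. We also have
$$V(\psi)=304,\qquad V(\xi)=2(12+25\gamma)^2,\qquad \sum_p\xi(p-1)\big(\psi(p)-\psi(p-2)\big)=0. \tag{5.5}$$
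The last sum telescopes to zero on each of the two ranges, since both end with $(1,-1)$.

*The second pair.* Let $\varphi(p)=(-1)^p$ for $0\le p\le94$, extended periodically. Then $\hat\varphi(\theta)=2/(1+\exp(-\mathrm i\theta))\ne0$. Put
$$\pi(0)=-1,\quad\pi(1)=-2,\quad\pi(2)=-1,\qquad\pi(p)=p-2\quad(3\le p\le94).$$
Then $\varphi\circ\pi=\varphi$. The cycles are $C_+=\{2,4,\dots,94\}$ and $C_-=\{1,3,\dots,93\}$, and on both $\varphi(p-1)=-\varphi(p)$. For real periodic $f$, the pair
$$(\varphi+1/P,\ -\varphi+1/P+\varepsilon f)$$
is therefore admissible if
$$F_\pm:=\sum_{p\in C_\pm}f(p-1)=\varepsilon(1\pm P). \tag{5.6}$$

With a real number $\kappa$ still to be chosen, define $f$ up to an additive constant by
$$\overline{\hat\varphi}\,\hat f=\kappa+\tfrac12\big(|\hat\xi|^2-|\hat\psi|^2\big)-\mathrm i\,\mathrm{Im}\big(\overline{\hat\psi}\,\hat\xi\big),\qquad\theta\ne0. \tag{5.7}$$
Conjugate symmetry is respected, so $f$ is real. By Parseval's identity,
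$$2(F_+-F_-)=\sum_pf(p)\big(\varphi(p+1)-\varphi(p)\big)=\frac1P\sum_\theta\overline{\hat\varphi}\,\hat f\,\big(\exp(-\mathrm i\theta)-1\big).$$
Inserting (5.7) and using Parseval's identity again, we find
$$2(F_+-F_-)=-\kappa+\frac{V(\psi)-V(\xi)}4-\frac12\sum_p\xi(p)\big(\psi(p+1)-\psi(p-1)\big).$$
By (5.5), we get $F_+-F_-=2\varepsilon P$ on choosing
$$\kappa=76-\tfrac12(12+25\varepsilon^2)^2-4\varepsilon P .$$
Since $|C_+|=|C_-|$, the additive constant can then be chosen so that both equations (5.6) hold. As $\varepsilon\to0$, we have $\kappa\to4$, and $f$ stays bounded.

*Verification of (3.4).* At $\theta\ne0$, the first sum in (3.4) equals $-|\hat\varphi|^2+\varepsilon(\overline{\hat\varphi}\hat f+\overline{\hat\psi}\hat\xi)$, which is real by (5.7). Also
$$\sum_l|\hat\eta_l|^2-\sum_l|\hat\varphi_l|^2=-2\varepsilon\kappa+\varepsilon^2|\hat f|^2<0$$
for small $\varepsilon$. At $\theta=0$ all transforms are real, $\sum_l|\hat\varphi_l|^2\ge4$, and $\sum_l|\hat\eta_l|^2=O(\varepsilon)$. Fix a sufficiently small $\varepsilon$. There are finitely many frequencies, so (3.4) holds with some $\beta<1$. ∎

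**Corollary 5.1.** *Fix $\nu,\sigma,d\ge0$. The following statement holds if and only if $d\le1$: for every system (2.2), all sufficiently small $\omega>0$ give convergence for all weights, initial vectors and $(\nu,\sigma,d)$-schedules.*

*Proof.* Combine Theorems 5.1 and 5.3, noting that the class of schedules grows with each of $\nu,\sigma,d$. ∎

Finally, we measure how much contraction is needed for larger ages. Let $\beta_d$ be the supremum of those $\beta<1$ for which the statement in Corollary 5.1, with $\nu=\sigma=0$, holds for all symmetric $H$ with $\|H\|_2\le\beta$. We have shown that $\beta_0=\beta_1=1>\beta_2$.

**Theorem 5.4.** *For $d\ge7$,*
$$\frac1{\sqrt{d+1}}\le\beta_d\le\sqrt{\frac{2(d+1)}{(d-2)(d-3)}} .$$

*Proof.* For $\sigma=0$ and $0<\omega<1$, condition (4.5) reads $\omega\beta^2+(1-\omega)\beta\sqrt{d+1}<1$. This gives the lower bound.

For the upper bound let $P=d+1$. For each residue $m\not\equiv0,\pm2$, take all periodic sequences $\varphi$ with values $\pm1$ such that
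$$\varphi(1)=\varphi(-1)=1,\qquad\varphi(m+1)=\varphi(m-1)=-1 .$$
Pair each with the sequence $\eta$ that equals $1+\gamma P$ at residue $0$, equals $-(1+\gamma P)$ at residue $m$, and vanishes elsewhere. Let $\pi(p)$ be the latest earlier index congruent to $1$ if $\varphi(p)=1$, and to $m+1$ otherwise. The cycles are $\{1\}$ and $\{m+1\}$, and (3.3) holds.

For fixed $m$, average over the $P-4$ free signs. The mean of $\hat\varphi$ is $2\cos\theta\,(1-\exp(-\mathrm im\theta))$, a real multiple of $\hat\eta$. The mean of $|\hat\varphi|^2$ is at least the variance $P-4$. Averaged over the $P-3$ values of $m$, the quantity $|\hat\eta|^2$ is at most $2P(1+\gamma P)^2/(P-3)$. So (3.4) holds with
$$\beta^2=\frac{2P(1+\gamma P)^2}{(P-3)(P-4)},$$
which is less than $1$ for small $\gamma$. Apply Lemma 3.4 and let $\gamma\downarrow0$. ∎

**Remark 5.1.** For $d\ge1$ and $\omega\beta<1$, the left side of the second inequality in (4.4) tends, as $q\to\infty$, to $r+\omega\beta\max\{1,r/(1-\omega\beta)\}$. This is less than $1$ exactly when $r+\omega\beta<1$. For $\beta<1$, that is Bai's condition $\omega<2/(1+\beta)$. Both ages thus disappear in the maximum-norm limit.

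**Remark 5.2.** In Theorem 5.3 the choice $\omega=1$ gives the ordinary Jacobi method, which converges. The divergence there is caused by damping with an outdated term.

**Remark 5.3.** The operators in Theorem 4.2 depend on $p$, as they may in [1]. For a fixed symmetric matrix, (4.5) is sufficient but in general not necessary. The divergent schedules of this section use old iterates out of order, which [1] also permits. The exact values of $\beta_d$ for $d\ge2$ are not determined here; the ratio of the bounds in Theorem 5.4 tends to $\sqrt2$.
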